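# Proper Samplers for Rotation-Aligned Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models for molecules and proteins are often trained with a rotational alignment inside the loss. The clean structure is superposed either on the noisy input, as in GeoDiff, or on the prediction, as in AlphaFold 3. The trained network is then not a posterior mean, and no sampler was known to recover the data distribution from it. We construct one: a Markov chain that alternates the standard sampler with a corrected re-noising step and needs no retraining. For input alignment, it applies to every bounded distribution of point clouds that stay away from collinearity and runs in polynomial time. For well-conditioned clouds, its error is the square root of the excess training loss, up to logarithmic factors. For output alignment, we prove correctness for ensembles near one reference structure, at a cost polynomial in the inverse accuracy but exponential in the number of atoms.

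## 1 Introduction

Diffusion models are a standard tool for generating three-dimensional molecular structures. A network learns to predict a clean structure from a noisy copy and then serves as the drift of a sampler. This is justified by the fact that the squared loss is minimized by the posterior mean.

The orientation of a molecule is irrelevant, so many models rotate the target before computing the loss. GeoDiff [14] aligns it to the noisy input, and AlphaFold 3 [1] aligns it to the network's output. Alignment maximizes over the rotation group where the posterior mean integrates over it, and this changes the minimizer. Xu et al. [16] concluded that these objectives come without a proper sampler, and proposed a different objective. To our knowledge, it has remained open whether such a sampler exists, and even whether the trained network determines the data distribution.

This paper asks: *can one sample from the data distribution given only a network trained with an aligned loss?*

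The bias of the drift depends on the unknown distribution, so it cannot simply be subtracted. We leave the drift alone and restart the sampler from noisy copies of its own output. The law of these copies is chosen so that it cancels the bias at equilibrium.

### 1.1 Our Contributions

For input alignment, our main result (Theorem 3.2) answers the question affirmatively. Suppose that the clouds have $N$ points, norm at most one, and moments of inertia at least $\kappa$. Our sampler runs in polynomial time and approximates the data distribution, smoothed at any scale $\sigma$, with total variation error

$$\varepsilon+C\kappa^{-3}\log^3\!\Big(\frac{2N}{\varepsilon\sigma\kappa}\Big)\sqrt{\mathcal E},$$

where $\mathcal E$ is the excess aligned loss. We assume no density, smoothness or functional inequality. In contrast, the error of the standard sampler does not vanish even when $\mathcal E=0$ (Proposition 3.5).

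For output alignment, the same algorithm is correct for ensembles within a small constant distance of a reference structure. In both settings the aligned loss identifies the distribution (Corollary 3.3).

### 1.2 Related Work

**Alignment in diffusion models.** Daigavane et al. [5] showed that input alignment replaces a matrix Fisher distribution by its mode, and derived better training targets at low noise. Boltz-1 [13] aligns the prediction and the noisy input at each sampling step. Xu et al. [16] analyzed the mismatch caused by both alignments and built a diffusion model on the quotient space. These are the closest works. None recovers a general distribution from a network trained with either aligned loss.

**Convergence of diffusion samplers.** The guarantees of [3, 4] bound the sampling error by the $L^2$ distance between the network and the posterior mean. For an aligned loss, this distance does not vanish at the optimum.

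**Restarts and regeneration.** Alternating noising with denoising appears in denoising autoencoder chains [2] and in Restart sampling [15]. Both use the ordinary noising law. The Restore process [12] uses regeneration to correct dynamics that do not preserve a target, but it requires the target density. We also use the familiar averaging of conditional dynamics behind Markovian projection [7] and flow matching [10].

## 2 Background on Aligned Diffusion Models

Let $V=\mathbb R^{N\times3}$, with Frobenius norm $|\cdot|$ and dimension $n=3N$. Centered clouds of $N+1$ atoms form such a space. A rotation $R\in\mathrm{SO}(3)$ acts by $x\mapsto xR$. Define

$$d(x,z)=\min_R|xR-z|,$$

and let $A(x,z)$ be the minimizing point $xR$, the Kabsch alignment of $x$ to $z$ [9]. Ties are broken lexicographically, so $A(x,z)$ depends on $x$ only through its orbit.

For a symmetric $3\times3$ matrix $S$, put $H(S)=(\operatorname{tr}S)I-S$. The inertia tensor $H(x^\top x)$ is singular exactly when $x$ is collinear. The data distribution $p$ is rotation invariant, as random rotation of the training data ensures. It is supported on

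$$V_\kappa=\{x:\ |x|\le1,\ H(x^\top x)\succeq\kappa I\}.$$

We write $p_\sigma=p*\mathcal N(0,\sigma^2I)$.

We index noise levels by their precision $t$, as in stochastic localization [6]. For $X\sim p$ and an independent standard Gaussian $Z$, let

$$\theta_t=tX+\sqrt t\,Z.$$

Then $y=\theta/t$ is the usual noisy structure. The *standard sampler* with network $f$ solves $d\theta=f_t(\theta)\,dt+dB_t$ from $\theta=0$. It has the law of $\theta_t$ at every time if $f_t(\theta)=\mathbb E[X\mid\theta_t=\theta]$.

**Definition 2.1.** The **input-aligned** and **output-aligned losses** are

$$\mathcal L^{\rm in}_t(f)=\mathbb E|f_t(\theta_t)-A(X,\theta_t)|^2,\qquad \mathcal L_t^{\rm out}(f)=\mathbb E\,d(f_t(\theta_t),X)^2 .$$

The **excess loss** $\mathcal E_t$ is the loss of $f$ minus its infimum over measurable maps. A sampler is **proper** if, given an exact minimizer, it approximates $p$ to any prescribed accuracy.

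In the output-aligned case we replace $f_t(\theta)$ by $A(f_t(\theta),\theta)$, following [13]. This does not change the loss. Both losses then equal $\mathbb E|f_t(\theta_t)-\tau_t(X,\theta_t)|^2$, where the *target* is, respectively,

$$\tau_t(x,\theta)=A(x,\theta)\qquad\text{or}\qquad\tau_t(x,\theta)=A(x,f_t(\theta)).$$

**Lemma 2.2.** *Let $\bar f_t(\theta)=\mathbb E[\tau_t(X,\theta)\mid\theta_t=\theta]$. For both losses, $\mathbb E|f_t(\theta_t)-\bar f_t(\theta_t)|^2\le\mathcal E_t$.*

*Proof.* The loss of $f$ equals $\mathbb E|f_t-\bar f_t|^2+\mathbb E|\bar f_t-\tau_t|^2$. The second term is at least the loss of $\bar f$. ∎

## 3 Method and Main Results

We first define the restart distributions (Section 3.1) and the algorithm (Section 3.2). We then state the convergence theorem (Section 3.3) and show that a correction is needed (Section 3.4). Throughout, $\|\cdot\|$ is the total variation norm of a signed measure, and $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|$.

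### 3.1 Restart Distributions

Fix a small $\delta>0$ and a starting time $1\le t_0<\delta^{-6}$. Let $t_{j+1}=t_j+h_j$ with $h_j=\delta^2/t_j^2$. Let $J_1$ and $J$ be the first indices with $t_j\ge\delta^{-6}$ and $t_j\ge\delta^{-200}$, respectively. Put $T=t_J$ and $L=1000\log(1/\delta)$. Since $t_{j+1}^3-t_j^3\ge3\delta^2$,

$$J_1\le C\delta^{-20},\qquad J\le C\delta^{-602},\qquad Je^{-L}\le C\delta,\qquad \sum_jh_j^2\le2\delta^2. \tag{1}$$

A subscript $j$ refers to time $t_j$. The total excess loss is $\mathcal E=\sum_{j<J}h_j\mathcal E_j$, which is the usual weighting in diffusion theory.

Given a nonincreasing rate $r(t)\ge0$, define the weights

$$W_j=\exp\Big(-\sum_{j\le i<J_1}h_ir(t_i)\Big)\quad(1\le j\le J),\qquad W_0=\tfrac12e^{-h_0r(t_0)}W_1.$$

Let $P_j^x$ be the law of $t_jxR+\sqrt{t_j}Z$ with $R$ uniform on $\mathrm{SO}(3)$. Let

$$Q_j^x(\theta,\cdot)=\mathcal N\big(\theta+h_j\tau_j(x,\theta),\,h_jI\big)$$

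be one sampling step driven by the target of $x$.

**Definition 3.1.** The **restart measures** of $x$ are

$$\nu_0^x=W_0P_0^x,\qquad \nu_{j+1}^x=W_{j+1}P_{j+1}^x-W_jP_j^xQ_j^x.$$

These signed measures have total mass one and can be computed without knowing $p$. The core of the proof is that slowly growing weights make them nonnegative, up to a negligible error.

To sample from them, we estimate the density of $P_j^xQ_j^x$ relative to $P_{j+1}^x$ at a point $\theta'$. Draw $R$ with density proportional to $e^{\langle xR,\theta'\rangle}$. Independently draw $\theta\sim\mathcal N\big(\frac{t_j}{t_{j+1}}\theta',\frac{t_jh_j}{t_{j+1}}I\big)$. With $\tau=\tau_j(x,\theta)$, set

$$\omega=\exp\Big(\langle\tau-xR,\ \theta'-\theta-h_jxR\rangle-\tfrac{h_j}2|\tau-xR|^2\Big). \tag{2}$$

Here $(R,\theta)$ has its conditional law given the endpoint $\theta'$ of a Brownian path with drift $xR$. The variable $\omega$ is the likelihood ratio for changing the drift of the last step to $\tau$. Hence $\omega$ is unbiased, and $\mathbb E\omega^2\le e^4$ when $\theta'\sim P^x_{j+1}$ and $|x|\le1$. Let $\hat\omega_{j+1}(\theta')$ be the average of $\lceil\delta^{-42}\rceil$ independent copies.

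### 3.2 Sampling with Corrected Restarts

Let $\mathcal C$ be a known compact, rotation-invariant subset of the unit ball that contains the support of $p$.

> **Algorithm 1: Corrected Restarts**
>
> **Input:** network $f$, set $\mathcal C$, parameters $\delta,t_0,r,K,\sigma$.
>
> Set $Y=0$ and repeat steps (1)–(3) $K$ times.
>
> **(1)** Let $x$ be a nearest point of $\mathcal C$ to $Y$.
>
> **(2)** With probability $W_0$, set $j=0$ and draw $\theta\sim P_0^x$. Otherwise, repeat until acceptance: draw $j$ uniformly from $\{1,\dots,J_1\}$, draw $\theta\sim P_j^x$, and accept with probability $(W_j-W_{j-1}\hat\omega_j(\theta))_+$.
>
> **(3)** For $i=j,\dots,J-1$, set $\theta\leftarrow\theta+h_if_i(\theta)+\sqrt{h_i}\,Z_i$. Then set $Y=\theta/T$.
>
> **Output:** $Y+(\sigma^2-1/T)^{1/2}Z$.

Each trial in step (2) succeeds with probability at least $(1-W_0)/J_1\ge1/(2J_1)$, because $\hat\omega_j$ is unbiased. The rotation in Eq. (2) can be drawn by rejection from the uniform law in $O((1+|\theta'|)^3)$ expected trials. For the sets $\mathcal C$ used below, step (1) needs at most an alignment and a projection onto a ball. One round therefore has expected cost polynomial in $N$ and $1/\delta$. We count network evaluations, real operations, Gaussian draws and $3\times3$ singular value decompositions.

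### 3.3 Convergence of the Sampler

**Theorem 3.2 (Main result).** *Let $p$ be a rotation-invariant distribution on $V_\kappa$, and let $\varepsilon,\sigma\in(0,1)$. The parameters of Algorithm 1 can be chosen, without further knowledge of $p$, so that its output law $\hat p$ satisfies the following.*

1. *For the input-aligned loss, let $\mathcal C$ be the unit ball and put $\Lambda=\log(2N/(\varepsilon\sigma\kappa))$. Then*
$$\mathrm{TV}(\hat p,p_\sigma)\le\varepsilon+C(\Lambda/\kappa)^3\sqrt{\mathcal E},$$
*where $C$ is an absolute constant. The algorithm uses $K=O((\Lambda/\kappa)^3\log(2/\varepsilon))$ rounds. Its expected cost is polynomial in $N/(\varepsilon\sigma\kappa)$.*

2. *For the output-aligned loss, there are $\rho_0,C>0$, depending only on $\kappa$, with the following property. Suppose that $p$ is supported on a known set $\mathcal C=\{x:d(x,x_0)\le\rho\}\subset V_\kappa$ with $0<\rho\le\rho_0$. Put*
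$$B=\Big(\frac{2N}{\varepsilon\sigma\rho}\Big)^C\exp(C\rho^{2/3}N).$$
*Then the expected cost is at most $B$, and $\mathrm{TV}(\hat p,p_\sigma)\le\varepsilon$ whenever $\mathcal E\le1/B$.*

The proof is given in Section 4.

**Corollary 3.3 (Identifiability).** *Two invariant distributions on $V_\kappa$ are equal if one network minimizes the input-aligned loss of both at every $t$. The same holds for the output-aligned loss if both are supported on a set $\mathcal C$ as in part 2.*

*Proof.* The algorithm has the same output law for both distributions. Their smoothings are therefore within $2\varepsilon$ of each other for every $\varepsilon$ and $\sigma$. ∎

**Remark 3.4.** The excess loss is measured under the training distribution. The network need not be Lipschitz, equivariant, or accurate on atypical inputs.

### 3.4 An Example of Bias

The standard sampler is not proper, even for well-conditioned data.

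**Proposition 3.5.** *Let $x^\top x=I/3$, and let $p$ be the equal mixture of the uniform laws on the orbits of $x$ and $x/64$. Run the standard sampler in continuous time with the exact minimizer of the input-aligned loss. There is $c>0$ such that, at every time $t\ge1$, its law is at total variation distance at least $c$ from the law of $\theta_t$.*

The proof, in Appendix B, shows that the sampler favors the larger structure.

## 4 Proof of Theorem 3.2

We reduce the theorem to two estimates (Section 4.1), and then prove them for input alignment (Section 4.2) and output alignment (Section 4.3). The constants $c,C$ may change from line to line. They are absolute for part 1 and depend only on $\kappa$ for part 2. We always take $\delta\le\min(1/N,\sigma)$.

### 4.1 Reduction to One Step

Let $X\sim p$. Let $X'$ be the nearest point of $\mathcal C$ to $X+Z'/\sqrt T$, where $Z'$ is a fresh standard Gaussian. Thus $|X'-X|\le2|Z'|/\sqrt T$. Define

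$$\beta=\sum_{j<J}\mathbb E\big\|\big(P_j^XQ_j^X-e^{h_jr(t_j)}P_{j+1}^X\big)_+\big\|,$$

$$\gamma=\sum_{j<J_1}\sqrt{h_j}\;\mathbb E\,|\tau_j(X,\theta_{t_j})-\tau_j(X',\theta_{t_j})|.$$

The first quantity controls the negative part of the restart measures. The second controls their continuity in $x$.

**Lemma 4.1.** *Suppose that*

$$\beta+\gamma+\sum_{j\ge J_1}h_jr(t_j)\le C\delta. \tag{3}$$

*Let $\Delta$ be the diameter of $\mathcal C$ with respect to $d$, and put $\alpha=\frac12W_0e^{-t_0\Delta^2/4}$. Then*

$$\mathrm{TV}(\hat p,p_\sigma)\le e^{-\alpha K}+C\alpha^{-1}\sqrt{\delta+\mathcal E}.$$

*Proof.* Let $\pi$ be the law of $X+Z'/\sqrt T$. We show in three steps that one round nearly preserves $\pi$, and in a fourth that rounds contract.

**Step 1.** Let $P_j$ be the law of $\theta_{t_j}$, and define

$$\bar Q_j(\theta,\cdot)=\mathbb E[Q_j^X(\theta,\cdot)\mid\theta_{t_j}=\theta],\qquad\nu_j=\mathbb E\,\nu_j^X.$$

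The law $p$ is invariant and $Q_j^x$ depends only on the orbit of $x$. Hence $\mathbb E[P_j^XQ_j^X]=P_j\bar Q_j$, and

$$\nu_0=W_0P_0,\qquad\nu_{j+1}=W_{j+1}P_{j+1}-W_jP_j\bar Q_j. \tag{4}$$

Since $W_J=1$, telescoping gives the exact identity

$$\sum_{j=0}^J\nu_j\bar Q_j\cdots\bar Q_{J-1}=P_J. \tag{5}$$

**Step 2.** Start a round from $Y\sim\pi$, so that step (1) produces $X'$. Let $(\hat\nu_j)$ be the law of the pair $(j,\theta)$ produced in step (2). We claim that

$$\sum_{j=0}^J\|\hat\nu_j-\nu_j\|\le C\delta. \tag{6}$$

By the choice of weights, $\sum_{j\le J_1}\mathbb E\|(\nu_j^X)_-\|\le\beta$. For $j>J_1$ the measure $\nu_j^X$ has mass zero, so its norm is twice that of its negative part. Eq. (3) then gives $\sum_{j>J_1}\mathbb E\|\nu_j^X\|\le C\delta$.

Next, $\|\mathcal N(a,sI)-\mathcal N(b,sI)\|\le|a-b|/\sqrt s$. Together with Eq. (1), this gives

$$\sum_{j\le J_1}\mathbb E\|\nu_j^X-\nu_j^{X'}\|\le CJ_1\sqrt{t_{J_1}n/T}+\gamma\le C\delta.$$

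In particular, the negative parts of these $\nu_j^{X'}$ also have expected total mass at most $C\delta$.

Given $x=X'$, the rejection loop samples proportionally to the measures

$$\mathbb E[(W_j-W_{j-1}\hat\omega_j)_+\mid\theta]\,P_j^x(d\theta),\qquad1\le j\le J_1.$$

Their total distance from $(\nu_j^x)_{1\le j\le J_1}$ is at most $\sum_{j\le J_1}\|(\nu_j^x)_-\|+e^2J_1\delta^{21}$. The latter family has mass $1-W_0$, so normalizing to that mass at most doubles the distance. This proves Eq. (6).

**Step 3.** Let $\hat Q_j(\theta,\cdot)=\mathcal N(\theta+h_jf_j(\theta),h_jI)$ be the step taken by the algorithm. Put $c_j(\theta)=\mathrm{KL}(\bar Q_j(\theta,\cdot)\,\|\,\hat Q_j(\theta,\cdot))$.

The law $\bar Q_j(\theta,\cdot)$ has mean $\theta+h_j\bar f_j$. Its $\chi^2$ divergence from $\mathcal N(\theta+h_j\bar f_j,h_jI)$ is

$$\mathbb E\exp\big(h_j\langle\tau-\bar f_j,\tau'-\bar f_j\rangle\big)-1\le Ch_j^2.$$

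Here $\tau,\tau'$ are independent copies of the target given $\theta$, so the exponent is centered and bounded by $4h_j$. The log-ratio of two Gaussians with equal covariance is affine. Therefore

$$c_j\le\tfrac{h_j}2|f_j-\bar f_j|^2+Ch_j^2. \tag{7}$$

Run the $\bar Q$-chain from $(j,\theta)$. Let $S=\sum_{j\le i<J}c_i$ along its path, and put $g_j(\theta)=\mathbb E\min(1,S)$. Then $g_J=0$ and $g_j\le c_j+\bar Q_jg_{j+1}$. Summation by parts in Eq. (4), followed by Eq. (7) and Lemma 2.2, gives

$$\sum_j\nu_jg_j=\sum_{j<J}W_jP_j(g_j-\bar Q_jg_{j+1})\le\sum_{j<J}P_jc_j\le\tfrac12\mathcal E+C\delta^2.$$

Since $0\le g_j\le1$, Eq. (6) yields $\sum_j\hat\nu_jg_j\le\mathcal E+C\delta$.

Consider a hybrid chain that uses $\bar Q_i$ while $c_j+\dots+c_i\le1$, and uses $\hat Q_i$ from then on. It can be coupled with the $\bar Q$-chain except on an event of probability $\mathbb P(S>1)\le g_j$. By the chain rule, its divergence from the $\hat Q$-chain is at most $g_j$. Pinsker's inequality shows that the $\bar Q$-chain and the $\hat Q$-chain are within $2\sqrt{g_j}$ in total variation.

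Average over $\hat\nu$ and apply Jensen's inequality and Eqs. (5)–(6). Note that $\pi$ is the image of $P_J$ under $\theta\mapsto\theta/T$. Writing $\Pi$ for the kernel of one round, we obtain

$$\mathrm{TV}(\pi\Pi,\pi)\le C\sqrt{\delta+\mathcal E}. \tag{8}$$

**Step 4.** For $x,x'\in\mathcal C$, choose representatives with $|x-x'|\le\Delta$. The laws $\mathcal N(t_0xR,t_0I)$ and $\mathcal N(t_0x'R,t_0I)$ have Hellinger affinity at least $e^{-t_0\Delta^2/8}$. They therefore share mass at least $\frac12e^{-t_0\Delta^2/4}$.

Every round chooses $j=0$ with probability $W_0$, so $\Pi$ contracts total variation by a factor $1-\alpha$. Sum the resulting geometric series using Eq. (8). The final noise maps $\pi$ to $p_\sigma$, which completes the proof. ∎

We bound $\beta$ by a change of variables. Fix $x$ with $|x|\le1$, and write $t=t_j$ and $h=h_j$. Let $\mathbb E_\theta$ denote expectation over rotations with density proportional to $e^{\langle xR,\theta\rangle}$. For a map $\tau$ from $V$ into the orbit of $x$, define

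$$b_\tau(\theta)=\mathbb E_\theta\langle y-xR,\ \tau(\theta)-xR\rangle,\qquad k_\tau=\operatorname{div}\tau-b_\tau.$$

**Lemma 4.2.** *Let $Q(\theta,\cdot)=\mathcal N(\theta+h\tau(\theta),hI)$ and $0\le r\le C$. Suppose that $\tau$ is $C^1$ near a Borel set $\mathcal G$, that $\Psi(\theta)=\theta+h\tau(\theta)$ is injective on $\mathcal G$, and that*

$$\log\det(I+hD\tau)-hb_\tau\ge-hr-Ch^2\quad\text{on }\mathcal G. \tag{9}$$

*Then $\|(P_j^xQ-e^{hr}P_{j+1}^x)_+\|\le Ch^2+P_j^x(\mathcal G^c)$.*

*Proof.* Let $\varphi_t$ be the density of $\mathcal N(0,tI)$, and put

$$u(\theta)=\int\varphi_t(\theta-txR)\,dR,\qquad v(\theta)=\int\varphi_t(\theta-(t+h)xR)\,dR.$$

Then $P_j^xQ=(\Psi_\#u)*\varphi_h$ and $P_{j+1}^x=v*\varphi_h$. By Jensen's inequality,

$$\frac{v(\Psi(\theta))}{u(\theta)}=\mathbb E_\theta\exp\Big(-h\langle y-xR,\tau-xR\rangle-\frac{h^2}{2t}|\tau-xR|^2\Big)\ge e^{-hb_\tau-2h^2}.$$

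Eq. (9) and a change of variables give $\Psi_\#(1_{\mathcal G}u)\le e^{hr+Ch^2}v$. Convolving with $\varphi_h$ proves the claim. ∎

### 4.2 Input Alignment

The next lemma, proved in Appendix A, is the central geometric estimate. Let $\Pi_x$ be the orthogonal projection of $\mathbb R^N$ onto the column space of $x$.

**Lemma 4.3 (Divergence of the alignment map).** *Let $x\in V_\kappa$, $t\ge1$ and $\tau=A(x,\cdot)$. The set where the optimal rotation is unique is open and has full measure. On this set, $\tau$ is smooth, $D\tau$ is positive semidefinite, $b_\tau\le5$, and*

$$k_\tau\ge-\frac1t\min\Big\{3,\ C\Big(\frac{w}{\sqrt\kappa}+\frac1{\kappa t}\Big)\Big\},\qquad w=d(x,\Pi_xy).$$

The bound $k_\tau\ge-3/t$ holds even at high noise, where alignment approximates the posterior mean poorly. It means that cubic growth of the weights suffices there. We choose

$$t_0=1,\qquad\delta=c\,(\varepsilon\sigma\kappa/N)^{12},\qquad r(t)=\frac1t\min\Big\{3,\ C_1\sqrt{\frac L{\kappa t}}\Big\},$$

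with $C_1$ a large absolute constant. Comparison of sums with integrals gives

$$\sum_jh_jr(t_j)\le3\log(L/\kappa)+C,\qquad\sum_{j\ge J_1}h_jr(t_j)\le C\delta. \tag{10}$$

**Step 1: The bound on $\beta$.** The map $\tau$ is the gradient of the convex function $F_x(\theta)=\max_R\langle xR,\theta\rangle$, wherever that gradient exists. Hence $\Psi$ is injective on the set in Lemma 4.3.

Since $D\tau\succeq0$, we have $\det(I+hD\tau)\ge1+h\operatorname{div}\tau$. Treating the cases $\operatorname{div}\tau\le5$ and $\operatorname{div}\tau>5$ separately, and using $b_\tau\le5$, gives

$$\log\det(I+hD\tau)-hb_\tau\ge h\min(k_\tau,0)-Ch^2.$$

Under $P_j^x$ we have $w\le|\Pi_xZ|/\sqrt t$, where $\Pi_xZ$ is a standard Gaussian in at most nine dimensions. Thus $w\le C\sqrt{L/t}$ with probability at least $1-e^{-L}$. On this event $k_\tau\ge-r(t)$. Lemma 4.2 and Eq. (1) give

$$\beta\le C\sum_jh_j^2+Je^{-L}\le C\delta.$$

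**Step 2: The bound on $\gamma$.** For $x,x'$ in the unit ball, $|F_x(\theta)-F_{x'}(\theta)|\le|x-x'|\,|\theta|$. Let $e$ be a coordinate vector and $a>0$. Convexity bounds each derivative by difference quotients, so almost everywhere

$$|\partial_eF_x-\partial_eF_{x'}|\le\frac{F_x(\theta+ae)-2F_x(\theta)+F_x(\theta-ae)}a+\frac{2|x-x'|(|\theta|+a)}a.$$

The function $F_x$ is 1-Lipschitz, so $|\partial_e^2(F_x*\varphi_t)|\le t^{-1/2}\le1$. The first term therefore has mean at most $a$ under $P_j^x$. Taking $a=|x-x'|^{1/2}$ and summing over coordinates,

$$\mathbb E|A(x,\theta)-A(x',\theta)|\le Cn^2t\,|x-x'|^{1/2}.$$

It follows that $\gamma\le CJ_1n^2t_{J_1}(n/T)^{1/4}\le C\delta$.

**Step 3: Conclusion.** We have verified Eq. (3). Since $\Delta\le2$, Eq. (10) gives $\alpha\ge c(\kappa/L)^3$. Our choice of $\delta$ ensures $C\alpha^{-1}\sqrt\delta\le\varepsilon/2$ and $L\le C\Lambda$. Part 1 follows from Lemma 4.1 with $K=\lceil\alpha^{-1}\log(2/\varepsilon)\rceil$. ∎

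### 4.3 Output Alignment

Here we restart only at low noise, where the two targets are close. With $\delta\le\rho$ to be fixed below, choose

$$\ell(t)=\sqrt{(n+L)/t},\qquad t_0=(n+L)\rho^{-4/3},\qquad r(t)=C_1\ell(t)^3,$$

where $C_1$ is large depending on $\kappa$. Then $\ell\le\rho^{2/3}$ on the grid, and

$$\sum_jh_jr(t_j)\le C\rho^{2/3}(n+L),\qquad\sum_{j\ge J_1}h_jr(t_j)\le C\delta. \tag{11}$$

**Step 1: The exact minimizer.** Let $\mathcal T=\{z:d(z,x_0)\le\rho_1\}$, with $\rho_1$ small depending on $\kappa$. We take $\rho_0^{2/3}\le\rho_1/100$.

For $a,b\in\mathcal T$, the matrix $a^\top b$ is close to $x_0^\top x_0$, up to rotations on both sides. At $x_0^\top x_0$ the alignment problem has a unique maximizer, with negative Hessian $H(x_0^\top x_0)\succeq\kappa I$; see Eq. (16). By compactness and the implicit function theorem, the rotation $R(a,b)$ aligning $a$ to $b$ is unique and smooth. Its first three derivatives are bounded independently of $N$, because it is a function of the $3\times3$ matrix $a^\top b$. For rotations $P,P'$,

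$$R(aP,bP')=P^\top R(a,b)P',\qquad R(b,a)=R(a,b)^\top. \tag{12}$$

Every orbit in $\mathcal T$ meets the convex slice

$$\Sigma=\{z:\ |z-x_0|\le\rho_1,\ x_0^\top z\text{ is symmetric}\}.$$

The Hessian of $z\mapsto d(z,x)^2$ is $2I-2D_zA(x,z)$. At $x=z=x_0$, its second term vanishes along $\Sigma$, by Eq. (17). For small $\rho_1$, the Hessian along $\Sigma$ is therefore at least $I$, for every $x\in\mathcal C$.

Thus $\Phi_\theta(z)=\mathbb E[d(z,X)^2\mid\theta_t=\theta]$ is strongly convex on $\Sigma$. Also, $\Phi_\theta(x_0)\le\rho^2$, while $\Phi_\theta(z)\ge(d(z,x_0)-\rho)_+^2$. Consequently $\Phi_\theta$ has a unique minimizing orbit. Its representative $\zeta(\theta)\in\Sigma$ lies within $2\rho$ of $x_0$, and

$$\Phi_\theta(z)-\Phi_\theta(\zeta)\ge c\,d(z,\zeta)^2\qquad\text{for all }z\in V.$$

In particular,

$$\mathbb E\,d(f_j,\zeta)^2\le C\mathcal E_j. \tag{13}$$

Let $M(\theta)^2=\mathbb E[|X-y|^2\mid\theta_t=\theta]$. The derivative of $\nabla\Phi_\theta(z)$ with respect to $\theta$, in direction $v$, is $-2\operatorname{Cov}(A(X,z),\langle X,v\rangle\mid\theta)$. Implicit differentiation and rotation invariance of $p$ give

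$$|\partial_v\zeta|\le2\min(1,M)|v|,\qquad\partial_{y\Omega}\zeta=0\quad\text{for every skew-symmetric }\Omega. \tag{14}$$

**Step 2: Comparison with input alignment.** Let $\tau^*(x,\theta)=A(x,A(\zeta(\theta),\theta))$ be the target of the exact minimizer. For $x\in\mathcal C$, put $M_x^2=\mathbb E_\theta|y-xR|^2$ and

$$\mathcal G_x=\{\theta:\ M\le2\ell,\ M_x\le2\ell\}.$$

Both $tM^2$ and $tM_X^2$ are conditional expectations of $|Z|^2$, and $\mathbb Ee^{|Z|^2/4}=2^{n/2}$. By Jensen's and Markov's inequalities, $\mathbb E\,P_j^X(\mathcal G_X^c)\le2e^{-L}$.

On $\mathcal G_x$ we have $d(y,x)\le2\ell$. We also have $d(\zeta,y)\le\Phi_\theta(\zeta)^{1/2}+\Phi_\theta(y)^{1/2}\le4\ell$. In particular, $y$ and $\zeta$ lie well inside $\mathcal T$, where

$$\tau^*=A(x,\theta)+x\,\Gamma(\zeta,y),\qquad\Gamma(z,y)=R(x,z)R(z,y)-R(x,y).$$

By Eq. (12), $\Gamma$ vanishes whenever either argument is in the orbit of $x$. Integrate its mixed second derivative along the segments joining $\zeta$ and $y$ to their nearest points on that orbit. This gives

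$$|\Gamma|\le C\ell^2,\qquad|\partial_z\Gamma|+|\partial_y\Gamma|\le C\ell\qquad\text{on }\mathcal G_x.$$

Hence $|\tau^*-y|\le C\ell$ and $|b_{\tau^*}-b_{A(x,\cdot)}|\le M_x|x\Gamma|\le C\ell^3$.

The derivative of $x\Gamma$ with respect to $\theta$ has two parts.

- The part through $y=\theta/t$ has rank at most nine and norm at most $C\ell/t\le C\ell^3$.
- The part through $\zeta$ takes values in the tangent space of the orbit at $\tau^*$. This space has an orthonormal basis $\tau^*\Omega_1,\tau^*\Omega_2,\tau^*\Omega_3$, with $\Omega_i$ skew-symmetric and $|\Omega_i|\le C$. By Eq. (14),
$$|\partial_{\tau^*\Omega_i}\zeta|=|\partial_{(\tau^*-y)\Omega_i}\zeta|\le C\ell^2.$$
Since $|\partial_z\Gamma|\le C\ell$, the trace of this part is $O(\ell^3)$.

Lemma 4.3, with $w\le d(x,y)\le2\ell$, now yields

$$k_{\tau^*}\ge-C\ell^3\ge-r(t)\qquad\text{on }\mathcal G_x. \tag{15}$$

For $y\in\mathcal T$, the derivative $D\tau^*$ has norm at most $C$ and rank at most three. Thus $\log\det(I+hD\tau^*)\ge h\operatorname{div}\tau^*-Ch^2$, and Eq. (9) holds.

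If $\Psi(\theta)=\Psi(\theta')$ with $\theta,\theta'\in\mathcal G_x$, then $|\theta-\theta'|\le2h$. The segment between them stays in $t\mathcal T$, so $|\theta-\theta'|\le Ch|\theta-\theta'|$. For small $\delta$ this forces $\theta=\theta'$. Lemma 4.2 now gives $\beta\le C\delta$ for the target $\tau^*$.

Moreover, $\tau^*$ is $C$-Lipschitz in $x\in\mathcal C$ whenever $y\in\mathcal T$. For this target we therefore also have $\gamma\le CJ_1(\sqrt{n/T}+e^{-L})\le C\delta$.

**Step 3: The trained network.** For $x\in\mathcal C$ and $y\in\mathcal T$,

$$|\tau_j(x,\theta)-\tau_j^*(x,\theta)|\le C\,d(f_j(\theta),\zeta(\theta)).$$

If the distance on the right exceeds $\rho_1/2$, this holds by boundedness. Otherwise it holds because $z\mapsto R(x,z)R(z,y)$ is rotation invariant and has bounded derivative on $\mathcal T$.

By Eq. (13), replacing $\tau^*$ with $\tau$ changes $\beta+\gamma$ by at most

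$$C\sum_{j<J}\sqrt{h_j}\big(\sqrt{\mathcal E_j}+e^{-L}\big)\le C\sqrt{J\mathcal E}+C\delta.$$

Eq. (3) therefore holds when $\mathcal E\le\delta^2/J$.

Finally, $\Delta\le2\rho$ and $t_0\rho^2=\rho^{2/3}(n+L)$. By Eq. (11), if $\rho_0$ is small enough,

$$\alpha\ge c\exp\big(-C\rho^{2/3}(n+L)\big)\ge c\,\delta^{1/4}\exp(-C_2\rho^{2/3}N).$$

Take $\delta=c(\varepsilon\sigma\rho/N)^4\exp(-4C_2\rho^{2/3}N)$ and $K=\lceil\alpha^{-1}\log(2/\varepsilon)\rceil$. Lemma 4.1 gives error at most $\varepsilon$. The expected cost and $J/\delta^2$ are both polynomial in $1/\delta$, which proves part 2. ∎

## 5 Conclusion

Aligning the target to the noisy input biases the standard sampler, but the trained network still determines any distribution of bounded, uniformly non-collinear point clouds. Corrected restarts recover that distribution in polynomial time and are stable under training error.

Several questions remain. First, our result for output alignment is partial. It requires an ensemble near one known structure, and its cost contains the factor $\exp(C\rho^{2/3}N)$. It also concerns only the aligned squared loss, without AlphaFold 3's atom weights and auxiliary terms. Second, our polynomial exponents are large and unoptimized, and we have not tested the method numerically. Third, Lemma 4.3 uses the structure of $\mathrm{SO}(3)$, so alignment over atom permutations would require another argument.

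## A Proof of Lemma 4.3

### Step 1: Quaternion Coordinates

We use the classical quaternion forms of the alignment problem [8] and of the matrix Fisher distribution [11]. Fix $\theta$ and replace $x$ by $A(x,\theta)$. Then $x^\top\theta$ is symmetric. Work in a basis that diagonalizes it, and let $\lambda_1,\lambda_2,\lambda_3$ be the eigenvalues of $H(x^\top\theta)$. Let $\iota_k\ge\kappa$ be the diagonal entries of $H(x^\top x)$.

A unit quaternion $(q_0,q)$ represents the rotation $R=I+2q_0[q]_\times+2[q]_\times^2$, where $[q]_\times$ is the cross-product matrix. Direct substitution gives

$$\langle\theta,x-xR\rangle=2\sum_{k=1}^3\lambda_kq_k^2,\qquad\tfrac12|x-xR|^2=2q^\top H(x^\top x)q. \tag{16}$$

Thus $\lambda_k\ge0$, and the optimal rotation is unique exactly when $\lambda_{\min}>0$. In that case it remains unique and depends smoothly on $\theta$ nearby. Uniqueness holds almost everywhere, because $F_x$ is differentiable almost everywhere and distinct rotations move a non-collinear $x$ to distinct points.

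Put $v_k=x[e_k]_\times$, so that $|v_k|^2=\iota_k$. Perturb $\theta$ by $\xi$ and write $R=\exp([a]_\times)$. To second order, the alignment objective is a constant plus $\sum_k(a_k\langle v_k,\xi\rangle-\lambda_ka_k^2/2)$. Therefore

$$D\tau=\sum_k\frac{v_k\otimes v_k}{\lambda_k}\succeq0,\qquad\operatorname{div}\tau=\sum_k\frac{\iota_k}{\lambda_k}. \tag{17}$$

Under $\mathbb E_\theta$, the quaternion has density proportional to $\exp(-2\sum_k\lambda_kq_k^2)$ on the unit sphere. Its mixed second moments vanish by symmetry. Put $u_k=2\lambda_k\mathbb E_\theta q_k^2$. Since

$$\langle y-xR,x-xR\rangle=t^{-1}\langle\theta,x-xR\rangle+\tfrac12|x-xR|^2, \tag{18}$$

Eqs. (16)–(17) give

$$k_\tau=\sum_{k=1}^3\Big[(1-u_k)\frac{\iota_k}{\lambda_k}-\frac{u_k}t\Big]. \tag{19}$$

### Step 2: Moment Bounds

We show that

$$u_k\le\min\{1,\ \tfrac12+5/\lambda_{\min}\}. \tag{20}$$

Condition on the two coordinates other than $q_0,q_k$. Write $(q_0,q_k)=s(\cos(\phi/2),\sin(\phi/2))$. The angle $\phi$ then has density proportional to $e^{b\cos\phi}$, where $b=\lambda_ks^2$.

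Let $\chi(b)=\mathbb E\cos\phi$. The conditional mean of $2\lambda_kq_k^2$ is $g(b)=b(1-\chi(b))$. Integration by parts gives $\chi=b\,\mathbb E\sin^2\phi$. Hence $\chi'=\operatorname{Var}(\cos\phi)=1-\chi/b-\chi^2$, or equivalently

$$g'=1-2g+g^2/b.$$

We have $g(b)<b$ for $b>0$. At any $b>1$ with $g(b)=1$, the derivative would be negative. So $g<1$ everywhere.

At any $b>4$ with $g(b)=\frac12+2/b$, we would have $g'\le-3/b<-2/b^2$. Thus $g$ cannot reach this curve from below, and $g(b)\le\min\{1,\frac12+2/b\}$ for all $b>0$.

The first bound gives $u_k\le1$, so $\mathbb E_\theta q_k^2\le1/(2\lambda_{\min})$ for $k=1,2,3$. Markov's inequality gives $\mathbb P(s^2<\frac12)\le2/\lambda_{\min}$. Applying the second bound on the complementary event proves Eq. (20).

### Step 3: The Two Regimes

Eqs. (18)–(20) give $b_\tau\le3/t+2\le5$ and $k_\tau\ge-3/t$.

For the remaining bound, we may assume $w\le\sqrt\kappa/2$. The cloud $x$ is also aligned to $\Pi_xy$, so $|\Pi_xy-x|=w$. Moreover, $\lambda_k/t=\langle x[e_k]_\times,\Pi_xy\,[e_k]_\times\rangle$. Therefore $|\lambda_k/t-\iota_k|\le w\sqrt{\iota_k}$, which implies

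$$\lambda_{\min}\ge\kappa t/2,\qquad t\iota_k/\lambda_k\ge1-w/\sqrt\kappa.$$

Each summand in Eq. (19) is then at least

$$\frac1t\Big(1-2u_k-\frac w{\sqrt\kappa}\Big)\ge-\frac1t\Big(\frac{20}{\kappa t}+\frac w{\sqrt\kappa}\Big).\qquad∎$$

## B Proof of Proposition 3.5

Let $\eta(\theta,t)$ be the posterior probability of the larger orbit. Let $\psi$ and $\psi'$ be the posterior means within the larger and the smaller orbit. Align $x$ to $\theta$ as in Appendix A. The posterior mean and the aligned minimizer are

$$m=\eta\psi+(1-\eta)\psi',\qquad f=\eta x+(1-\eta)x/64.$$

Bayes' formula gives $\nabla\eta=\eta(1-\eta)(\psi-\psi')$ and $\partial_t\eta+\langle m,\nabla\eta\rangle+\frac12\operatorname{tr}\nabla^2\eta=0$. We claim that $\langle\psi-\psi',f-m\rangle>0$ whenever $\lambda_{\min}>0$.

The matrix $\mathbb E_\theta R$ is diagonal. The sum of its two diagonal entries other than the $k$th is

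$$2\mathbb E_\theta(q_0^2-q_k^2)=2\mathbb E_\theta[s^2\chi(\lambda_ks^2)].$$

This is nonnegative for every $k$, so $\mathbb E_\theta s^2\ge\mathbb E_\theta q_0^2\ge\frac14$. It follows that $\mathbb P(s^2\ge\frac18)\ge\frac18$, and the sum is at least $\chi(\lambda_k/8)/32$. For the smaller orbit, the corresponding sum is at most $2\chi(\lambda_k/64)$.

Since $\chi$ is strictly increasing, $\psi-\psi'=xD$ for a diagonal matrix $D$ with $H(D)\succ0$. As $x^\top x=I/3$, Eq. (16) shows that $x$ is the unique maximizer of $\langle\cdot,\psi-\psi'\rangle$ on its orbit. Both $x-\psi$ and $x/64-\psi'$ therefore have positive inner product with $\psi-\psi'$. This proves the claim.

The standard sampler has bounded drift, so its law is absolutely continuous at positive times. By Itô's formula and the claim, the expectation of $\eta$ along it increases strictly from $\frac12$. It is thus at least $\frac12+c$ for all $t\ge1$. Under the law of $\theta_t$, this expectation equals $\frac12$. Since $0\le\eta\le1$, the two laws are at total variation distance at least $c$. ∎
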